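# Samplets: Positive definiteness of compressed kernel matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a kernel matrix stays positive definite under samplet compression, and how many coefficients are needed to preserve its whole spectrum. We answer both questions for Matérn kernels of Sobolev order $s$ on $N$ quasi-uniform points in dimension $d\ge2$, using samplets with $q+1$ vanishing moments. For $q+1>s$, the standard compression with a large, fixed cut-off parameter $\eta$ is indefinite for large $N$. Its smallest eigenvalue has the exact order $-N\eta^{-2s(2q+1)/(2s-1)}$. A level dependent rule removes this defect. If $q+1>2s-1/2$, it keeps $\mathcal O(N)$ coefficients and is spectrally equivalent to the kernel matrix with constants $1\pm\varepsilon$, without regularization. The threshold is sharp. Below it, every sparsity pattern requires $N^{\min\{2,(4s-2)/(2q+1)\}}$ coefficients, and this many suffice, up to logarithmic factors.

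## 1. Introduction

Integral operators become nearly sparse in wavelet bases, see [2, 5]. Harbrecht and Multerer [8] brought this principle to scattered data by adapting the construction of Tausch and White [13]. Their *samplets* form an orthonormal basis of discrete signed measures with $q+1$ vanishing moments. Deleting the interactions of clusters whose distance is at least $\eta$ times their diameters turns a kernel matrix $K$ into a matrix $K^\eta$ with $\mathcal O(N\log N)$ entries. A sparse Cholesky factorization of $K^\eta+\rho I$ is then used to solve linear systems and to simulate Gaussian random fields.

This factorization exists only if $K^\eta+\rho I$ is positive definite. The error estimates in [8, 9] are of size $N\eta^{-2(q+1)}$ in the Frobenius norm, up to a logarithm, whereas the smallest eigenvalue of $K$ tends to zero. They leave open whether the ridge parameter $\rho$ is needed, and whether a sparse matrix of this kind can represent the lower part of the spectrum.

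In this article, we settle these questions for Matérn kernels with native space $H^s(\mathbb R^d)$. Theorem 5.3 determines the order of the most negative eigenvalue of $K^\eta$. In particular, for large, fixed $\eta$, the ridge parameter must grow linearly in $N$. Theorems 3.4 and 5.1 concern compressions $A$ that satisfy
$$(1-\varepsilon)K\preceq A\preceq(1+\varepsilon)K$$
for a small, fixed $\varepsilon$. Up to logarithms, the least possible number of entries is
$$N^\alpha,\qquad \alpha:=\min\Big\{2,\max\Big\{1,\frac{4s-2}{2q+1}\Big\}\Big\}.\tag{1}$$
No logarithm occurs if $q+1>2s-1/2$. The lower bound holds for every pattern and every quasi-uniform point set. For the exponential kernel, $\mathcal O(N)$ entries suffice if and only if $q\ge d$.

The closest earlier results use bases that are stable in the energy space. Level dependent cut-off parameters lead to linear complexity in the work of Dahmen, Harbrecht and Schneider [5], and to positive definite compressed covariance matrices in [7]. Harbrecht and Rosi [10] recently obtained $\mathcal O(N)$ entries for kernel matrices on regular univariate grids. They use interpolets, which satisfy norm equivalences that samplets lack. We borrow the level dependent cut-off and the blockwise Schur test from [5], but replace the norm equivalence by a weaker inverse estimate. It reflects the known barrier at Sobolev order $1/2$ for discontinuous bases, compare [11]. Our lower bounds show that the resulting loss cannot be avoided. They rest on a phenomenon studied by de Boor and DeVore [3]: on rectangular meshes, continuity reduces the approximation order of piecewise polynomials of a given total degree.

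For scattered data, Castrillón-Candás, Genton and Yokota [4] use a basis of samplet type and raise its degree until the compressed matrix is found to be positive definite. The multiscale method in [1] rescales the kernel, so that only well conditioned matrices are compressed. Schäfer, Sullivan and Owhadi [12] sparsify a Cholesky factor instead of the matrix, and our lower bounds do not apply to that approach. The present article is theoretical and counts matrix entries. We do not analyze the cost of assembly or factorization.

Section 2 fixes the setting, and Section 3 presents the compression rule. In Section 4, we construct test measures of small energy, from which the lower bounds are derived in Section 5. Section 6 lists what remains open.

## 2. Samplets and kernel matrices

The constants in $\lesssim$, $\gtrsim$ and $\sim$ depend only on $d$, $q$, the kernel and the constants in the following geometric assumptions. We abbreviate
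$$m:=q+1,\qquad h:=N^{-1/d},\qquad h_j:=2^{-j/d}.$$

### 2.1. Cluster tree

Let $d\ge2$ and $\Omega=[0,1]^d$. The set $X=\{x_1,\dots,x_N\}\subset\Omega$ is quasi-uniform, that is, its separation distance and its fill distance are both $\sim h$.

**Definition 2.1.** A balanced binary cluster tree for $X$ of depth $J$, where $2^J\sim N$, is *shape regular* if each cluster $\nu$ has a closed axis-parallel box $R_\nu$, its *cell*, with the following properties.

1. We have $X\cap\operatorname{int}R_\nu\subset\nu\subset R_\nu$.
2. The root has the cell $\Omega$, and the cells of two sons arise by cutting the cell of their father.
3. All edges of a cell on level $j$ have length $\sim h_j$.

We assume shape regularity throughout. The cardinality balanced clustering of [8] has this property if the leaf size is a sufficiently large constant. Indeed, a box $R$ whose edges are large multiples of $h$ contains $\sim N|R|$ points. A median cut of an almost longest edge therefore divides this edge in a bounded ratio, and the aspect ratios stay bounded by induction. Distances and diameters of clusters refer to their cells.

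### 2.2. Properties of the samplets

We identify a measure $u=\sum_iu_i\delta_{x_i}$ with its coefficient vector. The Euclidean inner product is $\langle u,v\rangle$, and $(f,u):=\sum_iu_if(x_i)$ for a function $f$. Let $\mathcal P_q$ denote the polynomials of total degree at most $q$.

We use the following facts from [8, Section 3].

* The samplet basis is orthonormal. Each element $\sigma$ belongs to a cluster that supports it, and each cluster has $\mathcal O(1)$ elements.
* All elements except the scaling functions of the root annihilate $\mathcal P_q$.
* Among the measures on a cluster $\nu$, the samplets of $\nu$ and its descendants span the orthogonal complement of at most $\dim\mathcal P_q$ scaling functions.

We write $|\sigma|$ for the level of the cluster of $\sigma$. The orthogonal projections of $u$ onto the elements with $|\sigma|=j$, $|\sigma|<j$ and $|\sigma|\ge j$ are denoted by $u_{[j]}$, $u_{<j}$ and $u_{\ge j}$.

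**Lemma 2.2.** Fix $M\ge q$. There is $C_0\ge1$ such that every axis-parallel box $R\subset\Omega$ with edges of length at least $C_0h$ satisfies
$$\|p\|_{L^\infty(R)}^2\lesssim\frac1{N|R|}\sum_{x\in X\cap\operatorname{int}R}p(x)^2,\qquad p\in\mathcal P_M.\tag{2}$$
If $h_j\ge C_0h$, then (2) holds for all cells up to level $j+1$, and the elements with $|\sigma|\le j$ span the vectors that are given by a polynomial from $\mathcal P_q$ on each cluster of level $j+1$. On all levels $j=|\sigma|$, we have
$$\|\sigma\|_\infty\lesssim(Nh_j^d)^{-1/2},\qquad\|\sigma\|_1\lesssim(Nh_j^d)^{1/2}.\tag{3}$$

*Proof.* By Markov's inequality, $|p|\ge\frac12\|p\|_{L^\infty(R)}$ on a subbox whose edges are a fixed fraction of those of $R$. For large $C_0$, its interior contains $\gtrsim N|R|$ points. This gives (2). After enlarging $C_0$, it also applies to the stated cells.

The span of the scaling functions of $\nu$ contains $\mathcal P_q|_\nu$. If (2) holds for $R_\nu$, the two spaces agree for dimensional reasons, which proves the second claim. The first bound in (3) follows from (2) if $h_j\ge C_0h$ and is trivial otherwise. The second is the Cauchy–Schwarz inequality. ∎

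### 2.3. Kernel matrices

Let $s>d/2$, so that $s>1$, and fix $M:=q+\lceil s\rceil$ in Lemma 2.2. The Matérn kernel $\kappa$ has the Fourier transform $(\ell^{-2}+|\xi|^2)^{-s}$, up to a positive factor, where $\ell>0$. Equivalently,
$$\kappa(x)=c\int_0^\infty t^{2s-d-1}e^{-t^2/\ell^2}G_t(x)\,dt,\qquad G_t(x):=e^{-|x|^2/(4t^2)}.\tag{4}$$
The exponential kernel corresponds to $s=(d+1)/2$.

We write all matrices in samplet coordinates and identify them with bilinear forms by $A(u,v):=\sum A_{\sigma\sigma'}\langle u,\sigma\rangle\langle v,\sigma'\rangle$. The kernel matrix is given by
$$K(u,v)=\sum_{i,i'}\kappa(x_i-x_{i'})u_iv_{i'},\qquad\text{so that}\quad K(u,u)\sim\|u\|^2_{H^{-s}(\mathbb R^d)}.$$
For a ridge parameter $\rho\ge0$, we put
$$\|u\|_\rho^2:=K(u,u)+\rho\|u\|_2^2,\qquad\delta:=\max\{h,(\rho/N)^{1/(2s)}\},\qquad n:=\delta^{-d}.$$
Thus $n\le N$, with equality for $\rho=0$.

**Definition 2.3.** A symmetric matrix $A$ is a *compression* of $K$ if $|A_{\sigma\sigma'}|\le|K_{\sigma\sigma'}|$ for all $\sigma\ne\sigma'$. It is *$(\varepsilon,\rho)$-accurate* if
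$$(1-\varepsilon)(K+\rho I)\preceq A+\rho I\preceq(1+\varepsilon)(K+\rho I).$$

Compressions include truncation to an arbitrary symmetric pattern, hard and soft thresholding, and tapering, each combined with any change of the diagonal. For $\varepsilon<1$, accuracy implies that $A+\rho I$ has a Cholesky factorization and that every eigenvalue has relative error at most $\varepsilon$. Accuracy is equivalent to $|(K-A)(u,v)|\le\varepsilon\|u\|_\rho\|v\|_\rho$ for all $u,v$.

## 3. Compression of kernel matrices

In this section, we assume $m>s$ and set
$$\mu:=\min\{m,2s-\tfrac14\},\qquad\gamma:=\mu-2s+\tfrac12.$$

### 3.1. Decay of the coefficients

The following estimate includes the near field.

**Lemma 3.1.** Let $\sigma,\sigma'$ belong to clusters $\nu,\nu'$ on levels $j\le j'$, and let $r:=h_j+\operatorname{dist}(\nu,\nu')$. Then
$$|K_{\sigma\sigma'}|\lesssim N(h_jh_{j'})^{d/2}\,h_j^{2s-d}\Big(\frac{h_{j'}}{h_j}\Big)^\mu\Big(\frac{h_j}r\Big)^{d+2(m-s)}.\tag{5}$$

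*Proof.* Let $g(t)$ be the corresponding entry for the kernel $G_t$, divided by $N(h_jh_{j'})^{d/2}$. Derivatives of $G_t$ of order $i$ are $\lesssim t^{-i}e^{-|x|^2/(8t^2)}$.

For $t\ge h_j$, Taylor expansion in both variables and (3) give
$$|g(t)|\lesssim(h_jh_{j'})^mt^{-2m}e^{-\operatorname{dist}(\nu,\nu')^2/(8t^2)}.$$
This range contributes $\lesssim(h_jh_{j'})^mr^{2s-d-2m}$ to (4), which is compatible with (5) since $\mu\le m$. For scaling functions of the root, we have $t\ge1$, and $e^{-t^2/\ell^2}$ supplies the missing powers of $t$.

For $t<h_j$, put $\bar t:=\max\{t,h_{j'}\}$. Using the vanishing moments of $\sigma'$ if $t>h_{j'}$, we find
$$|(G_t(x-\cdot),\sigma')|\lesssim\|\sigma'\|_1(h_{j'}/\bar t)^me^{-\operatorname{dist}(x,R_{\nu'})^2/(8\bar t^2)}.$$
We multiply by $\|\sigma\|_\infty$ and sum over $x\in\nu$. As $X$ is separated, this yields
$$|g(t)|\lesssim(h_{j'}/\bar t)^\mu(\bar t/h_j)^de^{-\operatorname{dist}(\nu,\nu')^2/(16h_j^2)}.$$
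Since $d<2s$ and $\mu<2s$, the contribution to (4) is $\lesssim h_j^{2s-d}(h_{j'}/h_j)^\mu$ times the last exponential. This proves (5). ∎

### 3.2. Inverse estimate

The second inequality below improves on the first by the factor $h_j/\delta$. The reason is that a samplet on level $j$ is smooth except on the boundaries of two cells.

**Lemma 3.2.** For all $u$ and $j$,
$$N\delta^{2s}\|u\|_2^2\lesssim\|u\|_\rho^2,\qquad Nh_j\delta^{2s-1}\|u_{[j]}\|_2^2\lesssim\|u\|_\rho^2.$$

*Proof.* Interpolate the values $u_i$ by disjoint bump functions of radius $\sim h$. Their sum $f$ satisfies $(f,u)=\|u\|_2^2$ and $\|f\|_{H^s}^2\lesssim h^{d-2s}\|u\|_2^2$. This gives the classical bound $K(u,u)\gtrsim Nh^{2s}\|u\|_2^2$, compare [14, Chapter 12], and hence the first inequality. The second follows from the first if $h_j\lesssim\delta$.

Now let $h_j/\delta$ be large and $g:=u_{[j]}/\|u_{[j]}\|_2$. By Lemma 2.2, $g$ is given by polynomials $p_\nu$ on the clusters of level $j+1$, and
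$$\sum_\nu\|p_\nu\|^2_{L^\infty(R_\nu)}\lesssim(Nh_j^d)^{-1}.$$
Choose cut-off functions $\chi_\nu\in C_c^\infty(\operatorname{int}R_\nu)$ that equal one at distance at least $\delta$ from $\partial R_\nu$ and whose derivatives of order $i$ are $\lesssim\delta^{-i}$. Put $f:=\sum_\nu\chi_\nu p_\nu$. Each boundary layer has volume $\lesssim\delta h_j^{d-1}$ and contains $\lesssim N\delta h_j^{d-1}$ points. Hence, for integers $1\le i\le\lceil s\rceil$,
$$\|g-f|_X\|_2^2\lesssim\frac\delta{h_j},\qquad\|f\|_{H^i}^2\lesssim\frac1N\Big(h_j^{-2i}+\frac{\delta^{1-2i}}{h_j}\Big)\lesssim\frac{\delta^{1-2i}}{Nh_j}.$$
By interpolation, the last bound also holds for $i=s$. Therefore
$$\|u_{[j]}\|_2=\langle g,u\rangle\lesssim\|f\|_{H^s}K(u,u)^{1/2}+(\delta/h_j)^{1/2}\|u\|_2\lesssim(Nh_j\delta^{2s-1})^{-1/2}\|u\|_\rho.\qquad∎$$

### 3.3. Matrix compression

Given numbers $\eta_{j,j'}>0$ for $j\le j'$, we consider the cut-off criterion
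$$h_j+\operatorname{dist}(\nu,\nu')\ge\eta_{j,j'}h_j\tag{6}$$
for clusters $\nu,\nu'$ on levels $j\le j'$. If $\eta_{j,j'}\le1$, all pairs on these levels satisfy it.

**Lemma 3.3.** Let the symmetric matrix $A$ arise from $K$ by deleting some entries that satisfy (6). Then
$$|(K-A)(u,v)|\lesssim\|u\|_\rho\|v\|_\rho\sum_{j\le j'}\Big(\frac{h_{j'}}\delta\Big)^{2s-1}\Big(\frac{h_{j'}}{h_j}\Big)^\gamma\eta_{j,j'}^{-2(m-s)},$$
where the sum runs over the pairs of levels on which entries are deleted.

*Proof.* For $R\ge h_j$, the condition $r\le R$ admits $\lesssim(R/h_{j'})^d$ elements $\sigma'$ for each $\sigma$, and $\lesssim(R/h_j)^d$ elements $\sigma$ for each $\sigma'$. We sum (5) over dyadic shells and bound the spectral norm by the geometric mean of the largest row and column sums. For the block of levels $j,j'$, this gives
$$\|(K-A)_{j,j'}\|_2\lesssim Nh_j^{2s}(h_{j'}/h_j)^\mu\eta_{j,j'}^{-2(m-s)}.$$
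Lemma 3.2 yields
$$\|u_{[j]}\|_2\|v_{[j']}\|_2\lesssim N^{-1}(h_jh_{j'})^{-1/2}\delta^{1-2s}\|u\|_\rho\|v\|_\rho.$$
The product of these bounds is the stated summand. The transposed blocks are treated in the same way. ∎

**Theorem 3.4.** Let $q+1>s$, $0<\varepsilon<1$ and $0\le\rho\le N$. With $w_j:=(1+|j-\log_2n|)^2$ and a sufficiently large constant $C$, define
$$\eta_{j,j'}^{2(m-s)}:=\frac C\varepsilon\,w_jw_{j'}\Big(\frac{h_{j'}}\delta\Big)^{2s-1}\Big(\frac{h_{j'}}{h_j}\Big)^\gamma.\tag{7}$$
Delete all entries of $K$ that satisfy (6). The resulting matrix $A$ is $(\varepsilon,\rho)$-accurate. Its number of nonzero entries is bounded as follows.

1. If $q+1>2s-1/2$, then $\operatorname{nnz}(A)\le C_\varepsilon n$. For $\rho=0$, we have $\operatorname{nnz}(A)\lesssim\varepsilon^{-d/(2(m-s))}N$.
2. If $q+1\le2s-1/2$, then $\operatorname{nnz}(A)\le C_\varepsilon n^\alpha(\log2n)^{2+8d/(2q+1)}$, with $\alpha$ from (1).

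*Proof.* Accuracy follows from Lemma 3.3 and $\sum_jw_j^{-1}\lesssim1$. The block of levels $j\le j'$ is empty unless $\eta_{j,j'}>1$. In that case, its number of entries is
$$\lesssim\min\{\eta_{j,j'},h_j^{-1}\}^d\,h_{j'}^{-d}.\tag{8}$$

In the first case, $\gamma>0$ and $2s-1<2(m-s)$. Put $a:=h_{j'}/\delta$, so that $w_{j'}=(1+d|\log_2a|)^2$. Since $w_j\le w_{j'}(1+j'-j)^2$, we have
$$\sum_{j\le j'}\eta_{j,j'}^d\lesssim\big(\varepsilon^{-1}w_{j'}^2a^{2s-1}\big)^{d/(2(m-s))}.$$
The right-hand side tends to zero with $a$, so nonempty blocks satisfy $a\ge c_\varepsilon>0$. We multiply by $h_{j'}^{-d}=na^{-d}$. The resulting power of $a$ is negative, and the sum over the geometric sequence of values $a\ge c_\varepsilon$ is at most $C_\varepsilon n$. For $\rho=0$, all levels satisfy $a\gtrsim1$, which gives the stated dependence on $\varepsilon$.

In the second case, $\mu=m$ and $\gamma\le0$. The cut-off radius $B:=\eta_{j,j'}h_j$ satisfies
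$$B^{2(m-s)}=C\varepsilon^{-1}w_jw_{j'}\delta^{1-2s}(h_jh_{j'})^{m-1/2}.$$
As $\vartheta:=2(m-s)/(m-1/2)\le1$, we have $\min\{B,1\}\le B^\vartheta$. Thus (8) is
$$\lesssim\big(B^\vartheta/(h_jh_{j'})\big)^d\lesssim(\varepsilon^{-1}w_jw_{j'})^{2d/(2m-1)}n^\alpha.$$
By (7) and $h_j\le1$, a nonempty block satisfies $w_jw_{j'}h_{j'}^{m-1/2}\gtrsim\varepsilon\delta^{2s-1}$. This forces $j'\le C_\varepsilon\log2n$. Summation over these blocks completes the proof. ∎

## 4. Construction of test measures

From now on, $q\ge0$ is arbitrary unless stated otherwise. If a smooth function is approximated cell by cell from $\mathcal P_q$, the coefficient of $x_1^q$ is piecewise constant. It can vary in the direction $e_d$ only through jumps. We construct measures that detect these jumps. They are concentrated in thin layers and therefore have small energy.

### 4.1. Choice of two regions

Let $\beta:=qe_1+e_d$. The derivative $\partial^{2\beta}\kappa$ does not vanish on any open subset of $\mathbb R^d\setminus\{0\}$. Otherwise, by analyticity, it would be a distribution supported at the origin, and $\xi^{2\beta}(\ell^{-2}+|\xi|^2)^{-s}$ would be a polynomial.

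We may thus fix disjoint closed balls $U,U'\subset\operatorname{int}\Omega$ and nonnegative functions $\varphi\in C_c^\infty(\operatorname{int}U)$ and $\psi\in C_c^\infty(\operatorname{int}U')$ such that
$$\Lambda:=\iint\varphi(x)\psi(y)\,\partial_x^\beta\partial_y^\beta\kappa(x-y)\,dx\,dy\ne0.$$
Choose $j_0\ge1$ such that cells on levels $j\ge j_0$ that meet $\operatorname{supp}\varphi$ lie in $U$, and likewise for $\psi$ and $U'$. For $|\sigma|=j$, define
$$a_\sigma(u):=h_j^m(Nh_j^d)^{1/2}|\langle u,\sigma\rangle|.$$
If the cells of $\sigma$ and $\sigma'$ lie in $U$ and $U'$, respectively, Taylor expansion and (3) give
$$|K_{\sigma\sigma'}\langle u,\sigma\rangle\langle v,\sigma'\rangle|\lesssim a_\sigma(u)a_{\sigma'}(v).\tag{9}$$

### 4.2. Measures on the faces of the cells

Fix $c_0\in(0,1]$ such that all edges on level $j$ have length at least $c_0h_j$.

**Lemma 4.1.** Let $L\ge1$ and $C_0h\le t\le c_0h_L/L^2$. There is a measure $u$, supported in the interiors of the cells on level $L$ that meet $\operatorname{supp}\varphi$, with the following properties.

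(i) It is a sum of pieces $u_Q$ with $\operatorname{diam}\operatorname{supp}u_Q\lesssim t$ and $\sum_Q\|u_Q\|_1\lesssim h_L^{-m}$. Every sum $\tilde u$ of a subset of the pieces satisfies
$$K(\tilde u,\tilde u)+Nt^{2s}\|\tilde u\|_2^2\lesssim h_L^{1-2m}t^{2s-1}.$$

(ii) We have $\sum_\sigma a_\sigma(u)\lesssim1$. More precisely,
$$\sum_{|\sigma|=j}a_\sigma(u)\lesssim\begin{cases}h_j+(L-j)^{-2},&j<L,\\(h_j/h_L)^m,&j\ge L.\end{cases}$$

(iii) For every $k\ge0$, we have $\sum_{|\sigma|\ge L-k}a_\sigma(u)^2\le C_kh_L^d$.

(iv) For $1\le j<L$ and $f\in C^m(\Omega)$,
$$\Big|(f,u_{\ge j})+\int\varphi\,\partial^\beta f\,dx\Big|\lesssim\big(h_j+(L-j)^{-2}\big)\|f\|_{C^m(\Omega)}.$$

*Proof. Step 1: Faces.* A *face* is a $(d-1)$-dimensional intersection $F$ of two cells on level $L$ that is orthogonal to $e_d$. By shape regularity, each cell has $\mathcal O(1)$ faces. The *generation* $i<L$ of $F$ is the level of the last common ancestor of the two cells. Since $F$ lies in the cut of this ancestor, the number of faces of generation $i$ is
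$$\lesssim2^i(h_i/h_L)^{d-1}=h_i^{-1}h_L^{1-d}.\tag{10}$$

Neighbouring cells need not be aligned, so faces can be arbitrarily narrow. Put $\theta_i:=(L-i)^{-2}$. A face of generation $i$ is *thick* if all its edges have length at least $\theta_ih_L$, and *thin* otherwise. The weights $\varphi_F:=\int_F\varphi\,dS$ are $\lesssim h_L^{d-1}$, and they are $\lesssim\theta_ih_L^{d-1}$ on thin faces. By (10),
$$\sum_{F\text{ thin, generation}\le j}\varphi_F\lesssim\sum_{i\le j}\frac{\theta_i}{h_i}\lesssim\frac{\theta_j}{h_j}.\tag{11}$$

*Step 2: Definition of $u$.* Let $F$ be a thick face of generation $i$ with $\varphi_F>0$. As $t\le\theta_ih_L$, it contains a cube $F'$ whose edge length is a multiple of $t$ and lies in $[\theta_ih_L/2,\theta_ih_L]$. A suitable multiple $\omega$ of the Legendre polynomial of degree $q$ in $x_1$ on $F'$ satisfies
$$\int_{F'}\omega p\,dS=\partial_1^qp\quad\text{for all }p\in\mathcal P_q,\qquad\|\omega\|_{L^\infty(F')}\lesssim(\theta_ih_L)^{1-d-q}.$$
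Here we use that $x_1^q$ is the only monomial in $\mathcal P_q$ of degree $q$ in $x_1$.

Divide $F'$ into cubes $Q$ of edge length $t$. The $d$-dimensional cubes $Q^+$ and $Q^-$ above and below $Q$ lie in the two adjacent cells. By (2) and the Riesz representation theorem, there are measures $u_Q^\pm$ on $X\cap\operatorname{int}Q^\pm$ with
$$(p,u_Q^\pm)=\varphi_F\int_Q\omega p\,dS\quad\text{for all }p\in\mathcal P_M$$
and
$$\|u_Q^\pm\|_1\lesssim(Nt^d)^{1/2}\|u_Q^\pm\|_2\lesssim z_Q:=\theta_i^{1-d-q}h_L^{-q}t^{d-1}.$$
Set $u_Q:=u_Q^+-u_Q^-$ and $u:=\sum_Qu_Q$. Each $u_Q$ annihilates $\mathcal P_M$, and the boxes $Q^+\cup Q^-$ have bounded overlap.

A face carries at most $(h_L/t)^{d-1}$ pieces. Moreover, $\sum_{i<L}\theta_i^{-c}h_i^{-1}\lesssim h_L^{-1}$ for each fixed $c$. Hence (10) gives
$$\sum_Qz_Q\lesssim h_L^{-m},\qquad\sum_Qz_Q^2\lesssim h_L^{1-2m}t^{d-1},\qquad\sum_F\Big(\sum_{Q\subset F}z_Q\Big)^2\lesssim h_L^{d-2m}.\tag{12}$$

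*Step 3: Proof of (i).* The bounds on $\sum_Q\|u_Q\|_1$ and $\|\tilde u\|_2$ follow from (12) and the bounded overlap. The Bramble–Hilbert lemma, see [6] for fractional orders, together with Sobolev embedding and scaling gives
$$\inf_{p\in\mathcal P_M}\|f-p\|_{L^\infty(Q^+\cup Q^-)}\lesssim t^{s-d/2}|f|_{H^s(Q^+\cup Q^-)}.$$
The squares of these Sobolev–Slobodeckij seminorms sum to $\lesssim\|f\|^2_{H^s(\mathbb R^d)}$. Therefore
$$|(f,\tilde u)|^2\lesssim t^{2s-d}\sum_Qz_Q^2\,\|f\|_{H^s}^2\lesssim h_L^{1-2m}t^{2s-1}\|f\|_{H^s}^2,$$
and duality yields the bound on $K(\tilde u,\tilde u)$.

*Step 4: Fine levels.* If $\sigma$ belongs to the cluster $\nu$ on level $j$, then $a_\sigma(u)\lesssim h_j^m\|u|_\nu\|_1$ by (3). Summation proves (ii) for $j\ge L$. By the last bound in (12), the sum of $\|u|_\nu\|_1^2$ over level $L$ is $\lesssim h_L^{d-2m}$. This sum does not increase on finer levels and at most doubles with each coarser level. This proves (iii).

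*Step 5: Coarse levels.* Let $g$ be a polynomial from $\mathcal P_q$ on each cell of level $L$. Let $Dg$ be its cellwise derivative $\partial_1^qg$, which is piecewise constant, and let $[Dg]_F$ be the value above $F$ minus the value below. The construction and integration by parts in $x_d$ give
$$(g,u)=\sum_{F\text{ thick}}\varphi_F[Dg]_F=-\int Dg\,\partial_d\varphi\,dx-\sum_{F\text{ thin}}\varphi_F[Dg]_F.\tag{13}$$

First take $g=\sigma$ with $|\sigma|=j<L$. The function $D\sigma$ is supported in the cell of $\sigma$ and jumps only across faces of generation at most $j$. By (2) and Markov's inequality, $|D\sigma|\lesssim h_j^{-q}(Nh_j^d)^{-1/2}$. Each face contributes for $\mathcal O(1)$ elements of level $j$. Thus (11) and (13) yield
$$\sum_{|\sigma|=j}a_\sigma(u)\lesssim h_j\big(\|\partial_d\varphi\|_{L^1}+\theta_j/h_j\big),$$
which completes (ii).

Finally, let $\|f\|_{C^m}\le1$, and let $g$ be the least squares fit of $f$ from $\mathcal P_q$ on each cluster of level $j$. Then $(f,u_{<j})=(g,u)$ by Lemma 2.2. By (2), $g$ differs on each cell from a Taylor polynomial of $f$ by $\mathcal O(h_j^m)$. Markov's inequality gives $|Dg-\partial_1^qf|\lesssim h_j$. In particular, the jumps of $Dg$ are $\lesssim h_j$, and they occur only on faces of generation less than $j$. From (11) and (13), we obtain
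$$(f,u_{<j})=\int\varphi\,\partial^\beta f\,dx+\mathcal O(h_j+\theta_j).$$
Since each piece annihilates $\mathcal P_q$, we also have $|(f,u)|\lesssim t^mh_L^{-m}\le L^{-2}\le\theta_j$. Subtraction proves (iv). ∎

Let $v$ be the measure constructed in the same way from $\psi$. For $j_0\le j<L$, the measures $u_{\ge j}$ and $v_{\ge j}$ involve only samplets whose cells lie in $U$ and $U'$, respectively. Extend $\kappa(x-y)$ smoothly from $U\times U'$ to $\Omega\times\Omega$ and apply (iv) in one variable after the other. This gives
$$|K(u_{\ge j},v_{\ge j})-\Lambda|\lesssim h_j+(L-j)^{-2}.\tag{14}$$
The fine parts of $u$ and $v$ therefore have an interaction of order one, even when $u$ and $v$ have small energy.

## 5. Lower bounds

### 5.1. Arbitrary sparsity patterns

**Theorem 5.1.** There are constants $\varepsilon_0\in(0,1)$ and $n_0$ such that, for $n\ge n_0$, every $(\varepsilon_0,\rho)$-accurate compression $A$ of $K$ satisfies
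$$\operatorname{nnz}(A)\gtrsim\begin{cases}n^{(4s-2)/(2q+1)},&q+1>s,\\n^2(\log n)^{-2d},&q+1\le s.\end{cases}$$

*Proof.* Put $t:=C_0\delta$. Let $L$ be the largest integer with $h_L^{2m-1}\ge\delta^{2s-1}$ and $t\le c_0h_L/L^2$. For large $n$, we have
$$h_L\sim\delta^{(2s-1)/(2m-1)}\quad\text{if }m>s,\qquad h_L\sim\delta(\log n)^2\quad\text{if }m\le s.$$
It suffices to prove $\operatorname{nnz}(A)\gtrsim h_L^{-2d}$.

Take $u,v$ from Section 4. Since $\rho\le Nt^{2s}$, Lemma 4.1(i) gives $\|u\|_\rho,\|v\|_\rho\lesssim1$. Let $k\ge j_0$ be a constant to be chosen, and let $n_0$ be so large that $L\ge2k$. Split $u=u^0+u^1+u^2$ according to the levels
$$j<k,\qquad k\le j<L-k,\qquad j\ge L-k,$$
and split $v$ likewise. By (ii), $\|u^0\|_2\le C_kN^{-1/2}$. As $\|K\|_2+\rho\lesssim N$, it follows that $\|u^0\|_\rho\le C_k$, and the same holds for $v^0$.

For $E:=K-A$, we write
$$E(u^2,v^2)=E(u-u^0,v-v^0)-E(u^1,v^1+v^2)-E(u^2,v^1).$$
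The first term has modulus at most $C_k\varepsilon_0$ by accuracy. The other two involve only off-diagonal entries, for which $|E_{\sigma\sigma'}|\le2|K_{\sigma\sigma'}|$. By (9) and (ii), their moduli are
$$\lesssim\sum_{k\le j<L-k}\big(h_j+(L-j)^{-2}\big)\lesssim\frac1k.$$
Together with (14) for $j=L-k$, this gives
$$|A(u^2,v^2)-\Lambda|\le C/k+C_k\varepsilon_0.$$
Choose first $k$ and then $\varepsilon_0$ so that the right-hand side is at most $|\Lambda|/2$. Now (9), the Cauchy–Schwarz inequality and (iii) imply
$$\frac{|\Lambda|}2\le|A(u^2,v^2)|\lesssim\sum_{\substack{|\sigma|,|\sigma'|\ge L-k\\A_{\sigma\sigma'}\ne0}}a_\sigma(u)a_{\sigma'}(v)\le C_k\operatorname{nnz}(A)^{1/2}h_L^d.\qquad∎$$

**Corollary 5.2.** Fix $0<\varepsilon\le\varepsilon_0$. The least number of nonzero entries of an $(\varepsilon,0)$-accurate compression is $N^\alpha$, up to constants and logarithmic factors. It is of order $N$ if $q+1>2s-1/2$. For the exponential kernel, it is $\mathcal O(N)$ if and only if $q\ge d$.

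*Proof.* A positive definite matrix has between $N$ and $N^2$ nonzero entries. The first two claims thus follow from Theorems 3.4 and 5.1. For the exponential kernel, $(4s-2)/(2q+1)=2d/(2q+1)$. This is less than one for $q\ge d$ and greater than one otherwise. ∎

For example, with the exponential kernel and three vanishing moments, the optimal count is $N$ for $d=2$ and essentially $N^{6/5}$ for $d=3$.

### 5.2. The standard cut-off criterion

Let $K^\eta$ be the matrix from [8], obtained by deleting all entries with
$$\operatorname{dist}(\nu,\nu')\ge\eta\max\{\operatorname{diam}(\nu),\operatorname{diam}(\nu')\}.$$

**Theorem 5.3.** Let $q+1>s$ and $\eta_*:=N^{(2s-1)/(d(2q+1))}$. There are constants $\eta_0,c_1,C_1>0$ such that
$$-\lambda_{\min}(K^\eta)\sim N\eta^{-2s(2q+1)/(2s-1)}\qquad\text{for }\eta_0\le\eta\le c_1\eta_*,$$
whereas $K^\eta\succeq\frac12K$ for $\eta\ge C_1\eta_*$.

*Proof.* Put $E:=K-K^\eta$ and $\delta_\eta:=\eta^{-(2m-1)/(2s-1)}$. The asserted order is $N\delta_\eta^{2s}$, and $\delta_{\eta_*}=h$.

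*Step 1: A sufficient ridge parameter.* Deleted entries satisfy (6) with $\eta_{j,j'}\sim\eta$, and they occur only for $h_j\lesssim1/\eta$. The sum in Lemma 3.3 is therefore
$$\lesssim\delta^{1-2s}\eta^{-2(m-s)}\sum_{h_j\lesssim1/\eta}h_j^{2s-1}\sum_{j'\ge j}(h_{j'}/h_j)^{\mu-1/2}\lesssim(\delta_\eta/\delta)^{2s-1}.$$
Thus $K^\eta+\rho I\succeq\frac12(K+\rho I)$ once $\delta/\delta_\eta$ exceeds a constant. Taking $\rho=0$ proves the last claim. Taking $\rho=CN\delta_\eta^{2s}$ proves $-\lambda_{\min}(K^\eta)\lesssim N\delta_\eta^{2s}$.

*Step 2: The error near the diagonal.* For $x,y\in X$, each pair of levels $j\le j'$ contributes $\mathcal O(1)$ terms to $E(\delta_x,\delta_y)$. They vanish unless $h_j\lesssim|x-y|/\eta$. By (3) and (5), each term is $\lesssim h_j^{2s-d}(h_{j'}/h_j)^\mu\eta^{-d-2(m-s)}$. Summation gives
$$|E(\delta_x,\delta_y)|\lesssim\eta^{-2m}|x-y|^{2s-d}.\tag{15}$$

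*Step 3: The error in the far field.* Choose $j$ with $h_j\sim1/\eta$ such that all entries between cells in $U$ and $U'$ on levels at least $j$ are deleted. Let $L:=j+k$, and take $u,v$ from Section 4 for any admissible $t$. Then $E(u_{\ge j},v_{\ge j})=K(u_{\ge j},v_{\ge j})$. Every other term of $E(u,v)$ has both levels at least $j-\mathcal O(1)$ and one level less than $j$. For large $\eta$, (9), Lemma 4.1(ii) and (14) therefore give
$$|E(u,v)-\Lambda|\lesssim\eta^{-1}+k^{-2}.$$
We fix $k$ so that $|E(u,v)|\ge|\Lambda|/2$ for all large $\eta$. From now on, $h_L\sim1/\eta$.

*Step 4: A necessary ridge parameter.* Let $0<c\le\tau\le1$ be constants to be chosen, and set $t:=c\delta_\eta$ and $\rho:=Nt^{2s}$. Since $m>s$, we have $t\le c_0h_L/L^2$ for $\eta\ge\eta_0$. We have $t\ge C_0h$ for $\eta\le c_1\eta_*$, where $c_1$ depends on $c$. Hence $t$ is admissible. By Lemma 4.1(i), every sum $\tilde u$ of pieces of $u$ satisfies $\|\tilde u\|_\rho^2\lesssim c^{2s-1}$, and likewise for $v$.

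Suppose that $K^\eta+\rho I$ is positive semidefinite, and let $|\cdot|_*$ be its seminorm. Group the pieces of $u$ into $\lesssim\tau^{-d}$ sums $\tilde u$ whose supports have diameter $\lesssim\tau$. By (15),
$$|\tilde u|_*^2\le\|\tilde u\|_\rho^2+|E(\tilde u,\tilde u)|\lesssim c^{2s-1}+\eta^{-2m}\tau^{2s-d}\|\tilde u\|_1^2.$$
The triangle inequality and $\sum_Q\|u_Q\|_1\lesssim\eta^m$ yield
$$|u|_*\lesssim\tau^{-d}c^{s-1/2}+\tau^{s-d/2},$$
and the same bound holds for $v$. We apply the Cauchy–Schwarz inequality to both terms of $E=(K+\rho I)-(K^\eta+\rho I)$ and obtain
$$\frac{|\Lambda|}2\le\|u\|_\rho\|v\|_\rho+|u|_*|v|_*\lesssim\tau^{-2d}c^{2s-1}+\tau^{2s-d}.$$
This is false if first $\tau$ and then $c$ is chosen small enough. Consequently, $\lambda_{\min}(K^\eta)<-c^{2s}N\delta_\eta^{2s}$. ∎

**Remark 5.4.** The proof uses only two facts about the criterion. The cells of deleted entries have distance $\gtrsim\eta h_j$, and all entries whose cells have distance at least $C\eta h_j$ are deleted, where $j$ is the coarser level. For large $\eta$ and leaves with at least two points, distances and diameters may therefore also be taken from the point sets or their bounding boxes.

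## 6. Conclusion

Truncating a samplet expansion creates jumps along the cell boundaries, and measures of small energy detect them. Under the assumptions of Theorem 5.3, the standard rule with fixed $\eta$ therefore needs a ridge parameter proportional to $N$. The rule (7) preserves the whole spectrum for every $0\le\rho\le N$. It keeps $\mathcal O(N)$ entries if $q+1>2s-1/2$, and only $\mathcal O(N^{d/(2s)})$ entries if, in addition, $\rho>0$ is fixed. Below this threshold, no sparsity pattern improves the exponent in (1).

We have not determined the exact logarithmic factors for $q+1\le2s-1/2$. The lower bounds use $d\ge2$ and axis-parallel cuts. Theorem 5.1 also assumes that off-diagonal entries are not enlarged, and it remains open whether reweighting the retained entries can lower the threshold.
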